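# Effective Dimensions of Latent Variable Models on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective dimension of a graphical model with latent variables is the dimension of the family of distributions it induces on the observed variables. Zhang and Kočka showed that on a tree it can be assembled from local contributions. Their argument cuts the tree at an edge and does not apply to edges on cycles.

We extend their theorem to Markov networks with arbitrary graphs and potentials of arbitrary order. On the tree-like parts of a network we need only their regularity condition. On the other parts we need a similar condition to hold with a margin. As a consequence we obtain an exact formula for the effective dimension of every Markov network, with any set of latent nodes, when the cardinalities are powers of one large integer, or are large and in general position on a logarithmic scale. We also determine the effective dimensions of a class of Bayesian networks with undirected cycles.

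## 1. Introduction

Scores for model selection penalize a model by its dimension. When some variables are latent, counting parameters can overstate the dimension. Geiger *et al.* (1996) therefore proposed the *effective dimension*, the generic rank of the Jacobian of the map from parameters to observed distributions. This matrix has exponentially many rows, so one wants to read its rank from the structure of the model.

Zhang and Kočka (2004) did so for hierarchical latent class (HLC) models, which are trees with observed leaves and latent internal nodes. Write $de$ and $ds$ for effective and standard dimension. They proved that if a regular HLC model $M$ is cut into $M_1$ and $M_2$ at an edge between two latent nodes, then

$$de(M)=de(M_1)+de(M_2)-[ds(M_1)+ds(M_2)-ds(M)]. \tag{1}$$

Repeated cutting leaves latent class (LC) models, which have one latent node each. Kočka and Zhang (2005) gave a similar reduction for polytrees. LC models correspond to secant varieties of Segre varieties, whose dimensions are known in wide ranges (Abo *et al.*, 2009; Taveira Blomenhofer and Casarotti, 2023).

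For graphs with cycles, the results known to us concern particular classes. Montúfar and Morton (2015) treated discrete restricted Boltzmann machines. Evans (2018) determined the dimensions of Bayesian networks whose latent state spaces are unrestricted. Closest to our work is that of Bernardi *et al.* (2021) on tensor networks, in which each latent variable occurs in exactly two potentials. They bounded the dimension from above. They proved equality in the supercritical range, where the observed variable of each potential has at least as many states as its latent variables have jointly.

In this paper we drop the restrictions on the graph. A potential may involve any number of variables, and a latent variable may occur in any number of potentials and lie far from all observed nodes. Our method is to evaluate the Jacobian at potentials whose entries are random signs. A cut inequality shows that, once certain local symmetries are factored out, the Jacobian is close to a multiple of an isometry. Hastings (2017) used random tensors and minimum cuts in a related way to estimate ranks of tensor networks.

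Section 2 defines effective dimensions and Section 3 introduces regularity. Section 4 states the main theorem, which contains (1), and Section 5 proves it. Section 6 treats irregular Markov networks and Bayesian networks. Section 7 concludes.

## 2. Effective Dimensions of Markov Networks

Every variable has finitely many states, and at least two. For a set $A$ of variables, $\Omega_A$ is the set of joint states and $|A|$ is the *number of joint states*, with $|\emptyset|=1$.

A *Markov network model* $M$ consists of a set $V$ of $n$ variables, also called nodes, a proper subset $H$ of latent nodes, and a family $\mathcal F$ of $m$ subsets of $V$ called *scopes*. The scopes cover $V$, and none contains another. The nodes of $O=V\setminus H$ are observed. The parameters are tables $\psi_F:\Omega_F\to\mathbb R$, one for each scope. Put

$$\psi(x)=\prod_{F\in\mathcal F}\psi_F(x_F),\qquad Z_\psi(x_O)=\sum_{x_H}\psi(x).$$

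For positive tables, normalizing $Z_\psi$ gives the observed distribution. The *effective dimension* $de(M)$ is the generic rank of the Jacobian of this distribution. The *standard dimension* $ds(M)$ is the same quantity with all nodes observed. We call $\delta(M)=ds(M)-de(M)$ the *deficiency*. When the scopes are the edges of a tree, these notions agree with those for the Bayesian network obtained by rooting the tree. Equation (1) then reads $\delta(M)=\delta(M_1)+\delta(M_2)$.

A *face* is a subset of a scope. For $A\subseteq V$, let $T_A$ be the space of functions on $\Omega_V$ that depend only on $x_A$ and sum to zero over each variable of $A$. These spaces are mutually orthogonal for the norm $\|s\|^2=|V|^{-1}\sum_x s(x)^2$. Let $T$ be the sum of the $T_A$ over all faces, and write $s_A$ for the component of $s\in T$ in $T_A$. Equivalently, $T$ consists of all sums of functions of single scopes.

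If no table has a zero entry, any perturbation of $\psi_F$ has the form $s^F\psi_F$, with $s^F$ a function of $x_F$. The resulting derivative of $Z_\psi$ is

$$J_\psi s=\sum_{x_H}s(x)\psi(x),\qquad s=\sum_F s^F\in T.$$

Normalization removes one dimension. Hence, for almost all $\psi$,

$$ds(M)=\dim T-1=\sum_{A\ne\emptyset\text{ a face}}\ \prod_{v\in A}(|v|-1),\qquad \delta(M)=\dim\ker J_\psi .$$

For $U\subseteq H$ let $K(U)=\{s\in T:\sum_{x_U}s\psi=0\}$. This space grows with $U$, and $K(H)=\ker J_\psi$.

If a matrix with polynomial entries has rank at least $r$ at one real point, then it has rank at least $r$ almost everywhere. We may therefore prove lower bounds on ranks using tables with negative entries.

## 3. Regularity

### 3.1 Regularity with a Margin

An LC model has one latent node $u$ and scopes $\{u,v_1\},\dots,\{u,v_j\}$. We call it *regular* if it satisfies Zhang and Kočka's inequality

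$$|u|\,|v_i|\le |v_1|\cdots|v_j|\quad\text{for all } i. \tag{2}$$

Thus no table is larger than the table obtained by summing out $u$. We impose a similar requirement on all groups of tables.

The *boundary* $\partial\mathcal G$ of a group $\mathcal G\subseteq\mathcal F$ is the set of nodes of $\bigcup\mathcal G$ that are observed or lie in a scope outside $\mathcal G$. For $\lambda>1$, a model is *$\lambda$-regular* if

- **(R1)** every node has at least $\lambda$ states;
- **(R2)** every latent node lies in at least two scopes;
- **(R3)** $|\partial\mathcal G|\ge\lambda|F|$ whenever $F\in\mathcal G$ and $\mathcal G$ has at least two members.

It is *strongly regular* if it is $\Lambda$-regular for

$$\Lambda=\Lambda(M)=2^{12n}(2p)^{2m},\qquad p=\lceil\log_2|V|\rceil .$$

For a fixed structure, $\Lambda$ is polylogarithmic in the cardinalities.

### 3.2 Bonds

For distinct scopes $F$ and $G$, let $P$ be the set of latent nodes that lie in both and in no other scope. If $P\neq\emptyset$, we call it the *bond* between $F$ and $G$.

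Summing out $P$ is a matrix multiplication for each state of $(F\cap G)\setminus P$. One can insert a matrix and its inverse between the two factors without changing $Z_\psi$. Diagonal matrices do not even change $\psi(x)$, so only off-diagonal entries should contribute to the deficiency. Their total number is

$$\gamma(M)=\sum_{\text{bonds }P}(|P|-1)\,|F\cap G| .$$

No constant margin can guarantee $\delta=\gamma$. Take three observed and $k$ latent nodes, all with $k$ states, and let each latent–observed pair be a scope. This model is $k$-regular and has no bonds. Yet $ds=(k+3)(k-1)+3k(k-1)^2>k^3-1\ge de$.

## 4. Effective Dimensions of Regular Networks

A scope $\{u,v\}$ of two latent nodes is a *bridge* if $V$ can be partitioned into $V_1\ni u$ and $V_2\ni v$ so that every other scope lies within one part. *Cutting* the bridge gives two models. The model $M_1$ has nodes $V_1\cup\{v\}$ and all scopes within this set, and $v$ is declared observed. The model $M_2$ is defined symmetrically.

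**Theorem 1** *Suppose that cutting zero or more bridges divides a Markov network model $M$ into pieces $M_1,\dots,M_r$, each of which is a regular LC model or is strongly regular. Then*

$$de(M)=ds(M)-\sum_{i=1}^r\delta(M_i),$$

*and $\delta(M_i)=\gamma(M_i)$ for every strongly regular piece.*

A regular HLC model divides into regular LC models, and its two halves together divide into the same ones. So (1) is the case in which every piece is an LC model. The new content is that a piece may have an arbitrary graph, and that its deficiency is still a sum of local terms, now in closed form. The LC pieces need no margin.

For an example, let $h,x,y,z$ be latent with $k$ states, and let $a,b,c$ be observed with $k^2$ states. Take the scopes

$$\{a,h,x,y\},\qquad\{b,h,y,z\},\qquad\{c,h,z,x\}.$$

There is no bridge. Each scope has $k^5$ states. The boundary of two scopes has $k^7$ states, and that of all three has $k^6$. Hence the model is strongly regular for large $k$. Its bonds are $\{x\}$, $\{y\}$ and $\{z\}$, each contributing $(k-1)k^2$. Since $ds=3k^5-3k^2+k-1$, we get $de=3k^5-3k^3+k-1$.

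## 5. Proof of Main Result

We first record the bound on random matrices that the proof requires.

### 5.1 Properties of Random Sign Matrices

Lemma 1 is a version, with explicit constants, of known bounds for graph matrices (Ahn *et al.*, 2016) and for chaoses of combinatorial type (Bandeira *et al.*, 2024). Its proof follows the latter paper, whose iteration goes back to Haagerup and Pisier (1993). For a matrix, $\|\cdot\|$ is the spectral norm.

Let $A,B,E_1,\dots,E_q$ be sets of variables with union $W$. A *split* assigns each $E_j$ to the side of $A$ or to the side of $B$. Its *cut* is the set of variables that occur on both sides, where $A$ and $B$ belong to their own sides.

**Lemma 1** *Let $\varepsilon_j$ be tables on $\Omega_{E_j}$ whose entries are all independent uniform signs. Let $\chi:\Omega_W\to\{0,1\}$, and put*

$$R(a,b)=\sum_{x\in\Omega_W:\ x_A=a,\ x_B=b}\chi(x)\prod_{j=1}^q\varepsilon_j(x_{E_j}).$$

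*If every cut $S$ has $|S|\ge\sigma>0$, and $p\ge1$ is an integer with $2^p\ge|A|$, then*

$$\mathbb E\|R\|\le\big(2(2p)^q|W|/\sigma\big)^{1/2}.$$

**Proof**: Write $\tau(R)=\operatorname{tr}\big((RR^{\top})^p\big)$. The noncommutative Khintchine inequality (Buchholz, 2005) states that, for real matrices $R_i$ of equal size and independent uniform signs $\epsilon_i$,

$$\mathbb E\,\tau\Big(\sum_i\epsilon_iR_i\Big)\le(2p-1)!!\,\max\{\tau(R^{\rm v}),\tau(R^{\rm h})\}.$$

Here $R^{\rm v}$ and $R^{\rm h}$ are the vertical and horizontal concatenations of the $R_i$. Bound $(2p-1)!!$ by $p^p$ and the maximum by the sum. Applying the inequality to each table in turn, conditionally on the remaining ones, gives

$$\mathbb E\,\tau(R)\le p^{pq}\sum_{\text{splits}}\tau(R_{\rm split}).$$

Apart from zero rows and columns, the rows and columns of $R_{\rm split}$ are indexed by the joint states of the two sides. An entry is $\chi(x)$ if the two states agree on the cut $S$ and combine to $x$, and is zero otherwise.

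Replacing $\chi$ by $1$ cannot decrease $\tau$. It produces $|S|$ all-ones blocks with $|W|/|S|$ entries each. So $\tau(R_{\rm split})\le|W|^p|S|^{1-p}$.

We may take $\sigma$ to be the smallest value of $|S|$, and then $\sigma\le|A|\le2^p$. Thus $\mathbb E\,\tau(R)\le p^{pq}2^q2^p(|W|/\sigma)^p$. The lemma follows from $(\mathbb E\|R\|)^{2p}\le\mathbb E\,\tau(R)$. $\square$

### 5.2 Proof of Theorem 1

Call a model *transparent* if, for almost all $\psi$, no nonzero function of a single scope lies in $K(H)$. The theorem follows from three claims.

**Claim 1**: Let $M$ be strongly regular. For each bond, choose one of its two scopes as its *anchor*. For almost all $\psi$, we have $\dim K(H)\le\gamma(M)$, and $K(H)$ contains no nonzero $s$ with $s_F=0$ for all anchors $F$.

**Claim 2**: If $M$ is strongly regular, then $\delta(M)\ge\gamma(M)$.

**Claim 3**: If cutting a bridge of $M$ gives transparent models $M_1$ and $M_2$, then $M$ is transparent and $\delta(M)=\delta(M_1)+\delta(M_2)$.

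Claims 1 and 2 give $\delta=\gamma$ for strongly regular models. These models are also transparent, because the anchors can be chosen to avoid any given scope.

In a regular LC model, let $s$ be a function of $\{u,v_i\}$. Then $J_\psi s=L\,(s\psi_{\{u,v_i\}})$, where column $x_u$ of the matrix $L$ is $\bigotimes_{l\ne i}\psi_{\{u,v_l\}}(x_u,\cdot)$. By (2), the columns can be made distinct standard basis vectors. So $L$ is injective almost everywhere, and the model is transparent.

All pieces are therefore transparent. Induction on the number of cuts, using Claim 3, completes the proof. $\square$

### 5.3 Proof of Claim 1

For a face $A$ and a group $\mathcal G$, let $\partial_A\mathcal G$ be the set of nodes of $A\cup\bigcup\mathcal G$ that are observed or lie in a scope outside $\mathcal G$.

**Lemma 2** *In a $\lambda$-regular model, $|\partial_A\mathcal G|\ge|A|$. Moreover, $|\partial_A\mathcal G|\ge\lambda|A|$ unless $\mathcal G\subseteq\{A\}$.*

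**Proof**: Choose a scope $F\supseteq A$. We have $\partial(\mathcal G\cup\{F\})\subseteq\partial_A\mathcal G\cup(F\setminus A)$. If $\mathcal G\cup\{F\}$ has at least two members, (R3) gives $\lambda|F|\le|\partial_A\mathcal G|\,|F|/|A|$, as required.

If $\mathcal G=\emptyset$, then $\partial_A\mathcal G=A$. If $\mathcal G=\{F\}$, then $\partial_A\mathcal G=F$ by (R2). By (R1), either $F=A$ or $|F|\ge\lambda|A|$. $\square$

For a nonempty $U\subseteq H$, let $\mathcal E$ be the group of scopes that meet $U$. Put $N=\bigcup\mathcal E$ and $D=N\setminus U$. Make a copy $u'$ of each $u\in U$. For $Y\subseteq N$, let $Y'$ be $Y$ with the nodes of $U$ replaced by their copies. The next lemma is the key step.

**Lemma 3** *In a $\lambda$-regular model, let $A,B\subseteq N$ be faces with $\mathcal E\ne\{A,B\}$. Split the sets $F$ and $F'$, for $F\in\mathcal E$, in any way between the side of $A$ and the side of $B'$. Then the cut $S$ satisfies*

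$$|D|\,|S|\ge\lambda|A|\,|B|.$$

**Proof**: Let $\mathcal L$ consist of the $F\in\mathcal E$ that are on the side of $A$. Let $\mathcal R$ consist of the $F\in\mathcal E$ for which $F'$ is on the side of $B'$. Put $S_1=\partial_A\mathcal L$ and $S_2=\partial_B\mathcal R$. Both are subsets of $N$.

A node $u\in U\cap S_1$ lies in $A\cup\bigcup\mathcal L$ and, being latent, in a member of $\mathcal E\setminus\mathcal L$. So $u\in S$. Likewise $u\in U\cap S_2$ implies $u'\in S$. A node of $D\cap S_1\cap S_2$ occurs on both sides and hence lies in $S$. It follows that each node $v$, together with its copy if it has one, contributes at least as many factors $|v|$ to $|D||S|$ as to $|S_1||S_2|$. With Lemma 2 we obtain

$$|A||B|\le|S_1||S_2|\le|D||S|.$$

Suppose that $|D||S|<\lambda|A||B|$. Lemma 2 then gives $\mathcal L\subseteq\{A\}$ and $\mathcal R\subseteq\{B\}$, so $S_1\subseteq A$ and $S_2\subseteq B$. By (R1), each node contributes equally often to the two products. In particular,

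$$D\cap S\subseteq S_1\cap S_2\subseteq A\cap B .$$

If $F\in\mathcal E\setminus(\mathcal L\cup\mathcal R)$, then $F$ and $F'$ are on opposite sides. Hence $F\cap D\subseteq A\cap B$ for every such $F$.

Now let $S_3=\partial_A(\mathcal E\setminus\mathcal R)$ and $S_4=\partial_B(\mathcal E\setminus\mathcal L)$. By the previous paragraph, $S_3\cap D\subseteq A$. A node of $S_3\cap U$ lies in a member of $\mathcal R$, and hence in $B$. The same reasoning applies to $S_4$, so

$$S_3\subseteq(A\cap D)\cup(B\cap U),\qquad S_4\subseteq(B\cap D)\cup(A\cap U).$$

Thus $|S_3||S_4|\le|A||B|$, and Lemma 2 forces $\mathcal E\setminus\mathcal R\subseteq\{A\}$. So $\mathcal E\subseteq\{A,B\}$. By (R2), $\mathcal E$ has at least two members. Hence $\mathcal E=\{A,B\}$, a contradiction. $\square$

**Proof of Claim 1**: We may assume $H\ne\emptyset$, so that $n\ge3$. Let all table entries be independent uniform signs. Expand the squared Euclidean norm of $J_\psi s$ as a sum over pairs $x,x'$, and group the pairs by the set $U$ on which they differ. Since $\psi_F^2=1$, we get

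$$|V|^{-1}\|J_\psi s\|_2^2=\|s\|^2+\sum_{\emptyset\ne U\subseteq H}\ \sum_{\text{faces }A,B}Q_U(s_A,s_B), \tag{3}$$

where $Q_U$ is the symmetric bilinear form

$$Q_U(s,t)=|V|^{-1}\sum_{x,x'\text{ differing exactly on }U}s(x)\,t(x')\prod_{F\in\mathcal E}\psi_F(x_F)\psi_F(x'_F).$$

Call a triple $(U,A,B)$ *exceptional* if $\mathcal E=\{A,B\}$.

*The other triples contribute little.* Fix a non-exceptional triple, and let $s\in T_A$ and $t\in T_B$. If a node outside $N$ lies in exactly one of $A$ and $B$, summing over it gives $Q_U(s,t)=0$.

Otherwise $A\setminus N=B\setminus N$. Put $A_0=A\cap N$ and $B_0=B\cap N$. Because no face strictly contains a scope, $\mathcal E\neq\{A_0,B_0\}$. Fix the state of $A\setminus N$, and then average over it using the Cauchy–Schwarz inequality. This gives

$$|Q_U(s,t)|\le\frac{(|A_0||B_0|)^{1/2}}{|N|}\,\|R\|\,\|s\|\,\|t\|. \tag{4}$$

Here $R$ is formed as in Lemma 1, with rows indexed by $\Omega_{A_0}$ and columns by $\Omega_{B_0'}$. The table $\psi_F$ is placed on both $F$ and $F'$ for each $F\in\mathcal E$, and $\chi$ indicates that $x_u\ne x_{u'}$ for all $u\in U$.

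To make the two uses of each table independent, colour the states of each $u\in U$ red or blue, independently and uniformly. Let $\tilde\chi$ indicate that every $x_u$ is red and every $x_{u'}$ is blue, and let $\tilde R$ be the corresponding matrix. If $U$ has $j$ nodes, then $R$ is $4^j$ times the average of $\tilde R$ over colourings. For a fixed colouring, the two uses of $\psi_F$ read disjoint sets of entries, since $F$ meets $U$. So Lemma 1 applies to $\tilde R$.

We have $q\le2m$ and $|W|=|N|^2/|D|$. By Lemma 3 we may take $\sigma=\Lambda|A_0||B_0|/|D|$. The coefficient of $\|s\|\|t\|$ in (4) therefore has expectation at most

$$4^n\big(2(2p)^{2m}/\Lambda\big)^{1/2}=\sqrt2\cdot2^{-4n}.$$

Let $\eta$ be the sum of these coefficients. There are at most $2^{3n}$ triples, so $\mathbb E\eta\le\sqrt2\cdot2^{-n}$. The non-exceptional terms of (3) total at most $\eta\|s\|^2$ in absolute value.

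*The exceptional triples can be removed.* For such a triple, $U$ is contained in the bond between $A$ and $B$. Let $P$ be a bond between $F$ and $G$, with anchor $F$. Write $x_F=(z,c,y)$, where $z$, $c$ and $y$ are states of $P$, $(F\cap G)\setminus P$ and $F\setminus G$. Impose the conditions

$$\sum_y s_F(z,c,y)\,\psi_F(z,c,y)\,\psi_F(z',c,y)=0\qquad\text{for all }c\text{ and all }z\ne z'. \tag{5}$$

These are modelled on gauge fixing for matrix product states (Haegeman *et al.*, 2014). There are $(|P|-1)|F\cap G|$ of them. If $\emptyset\neq U\subseteq P$, summing first over $y$ shows that they imply $Q_U(s_F,s_G)=0$.

Let $T^\psi\subseteq T$ be the subspace defined by (5) for all bonds. Its codimension is at most $\gamma(M)$, and

$$|V|^{-1}\|J_\psi s\|_2^2\ge(1-\eta)\|s\|^2\qquad\text{for all } s\in T^\psi. \tag{6}$$

Choose signs with $\eta<1$. Then $J_\psi$ has rank at least $\dim T-\gamma(M)$. It is also injective on the subspace where $s_F=0$ for all anchors, which lies in $T^\psi$ and does not depend on $\psi$. Both rank bounds extend to almost all $\psi$. $\square$

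### 5.4 Proof of Claim 2

We use induction on the number of bonds. With no bonds there is nothing to prove. Let $P$ be a bond between $F$ and $G$, and write $x_F=(z,c,y)$ and $x_G=(z,c,w)$ as above. For a family $\Xi=(\Xi_c)$ of $|P|\times|P|$ matrices with zero diagonals, put

$$s^\Xi=\sum_{z'}\Xi_c(z,z')\frac{\psi_F(z',c,y)}{\psi_F(z,c,y)}-\sum_{z'}\Xi_c(z',z)\frac{\psi_G(z',c,w)}{\psi_G(z,c,w)}.$$

The two terms cancel in $\sum_z s^\Xi\psi_F\psi_G$. No other table involves $P$, so $s^\Xi\in K(P)$.

Since $\partial\{F,G\}\subseteq(F\cup G)\setminus P$, (R3) gives $|F\setminus G|\ge|P|$. So for almost all $\psi$ and each $c$, the vectors $\psi_F(z,c,\cdot)$ are linearly independent. If $s^\Xi=0$, the first sum does not depend on $y$. Then $\sum_{z'}\Xi_c(z,z')\psi_F(z',c,\cdot)$ is a multiple of $\psi_F(z,c,\cdot)$, which forces $\Xi=0$. Hence the functions $s^\Xi$ form a space of dimension $(|P|-1)|F\cap G|$.

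Declaring $P$ observed gives a strongly regular model $M'$ whose bonds are the other bonds of $M$. Each of them has a scope different from $F$ and $G$, which we take as its anchor. Claim 1 for $M'$ shows that no nonzero $s^\Xi$ lies in $K(H\setminus P)$. Both $K(P)$ and $K(H\setminus P)$ lie in $K(H)$. Therefore

$$\delta(M)\ge\delta(M')+(|P|-1)|F\cap G|\ge\gamma(M).\qquad\square$$

### 5.5 Proof of Claim 3

This step is Zhang and Kočka's gluing argument in matrix form. Let $\{u,v\}$ be the bridge and let $\Psi$ be its table. Multiply the tables within $V_1$ and sum out the latent nodes other than $u$. This gives a matrix $L_1$ with rows indexed by $\Omega_{O\cap V_1}$ and columns by $\Omega_u$. Define $L_2$ likewise, so that $Z_\psi=L_1\Psi L_2^\top$. Transparency of $M_1$ and $M_2$, applied to the scope $\{u,v\}$, says that $L_1$ and $L_2$ are injective for almost all $\psi$.

Let $J_i$ and $T_i$ be the map $J_\psi$ and the space $T$ of $M_i$. Then $T=T_1+T_2$, and $T_1\cap T_2$ is the space of functions of $\{u,v\}$. For $s\in T_1$ and $t\in T_2$,

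$$J_\psi(s+t)=(J_1s)L_2^\top+L_1(J_2t). \tag{7}$$

Both $(\operatorname{im}J_1)L_2^\top$ and $L_1(\operatorname{im}J_2)$ contain every matrix $L_1XL_2^\top$. Conversely, a matrix in both spaces has its columns in $\operatorname{im}L_1$ and its rows in $\operatorname{im}L_2$, so it has this form. Hence

$$\operatorname{rank}J_\psi=\operatorname{rank}J_1+\operatorname{rank}J_2-|u||v|.$$

Since also $\dim T=\dim T_1+\dim T_2-|u||v|$, the deficiencies add. Finally, a function of one scope lies in $T_1$ or $T_2$, so (7) shows that $M$ is transparent. $\square$

## 6. Effective Dimensions of General Networks

### 6.1 Arbitrary Markov Networks

An irregular network can be simplified by *merging*. Take a scope $F$ and a group $\mathcal G$ that minimizes $|\partial\mathcal G|$ among the groups containing $F$. Suppose its *interior* $I=\bigcup\mathcal G\setminus\partial\mathcal G$ is nonempty. Delete the nodes of $I$ and replace $\mathcal G$ by the single scope $\partial\mathcal G$. Then discard scopes that are empty or contained in another.

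Such groups are found by minimum node cut computations with weights $\log|v|$. After at most $n$ merges, no further merge is possible. Let $M^*$ be any model reached in this way.

**Theorem 2** *Let $M$ be any Markov network model. Suppose that either*

*(a) all cardinalities are powers of one integer $k\ge\Lambda(M)$, or*

*(b) for any two distinct sets of nodes $A$ and $B$, the numbers $|A|$ and $|B|$ differ by a factor of at least $\Lambda(M)$.*

*Then*

$$de(M)=ds(M^*)-\gamma(M^*).$$

Fix the structure. If all nodes have $k$ states, then (a) holds for all large $k$, and $de(M)$ is an explicit polynomial in $k$. If $|v|=\lfloor k^{\alpha_v}\rfloor$, then (b) holds for all large $k$, provided the exponents $\alpha_v>0$ have distinct subset sums. This excludes only finitely many hyperplanes of exponents.

**Proof**: Write $\Lambda=\Lambda(M)$. Conditions (a) and (b), with this $\Lambda$, survive the deletion of nodes.

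In $M^*$, a minimizing group $\mathcal G\ni F$ has empty interior, so $|\bigcup\mathcal G|=|\partial\mathcal G|\le|F|$. Hence $\mathcal G=\{F\}$ and $\partial\{F\}=F$. This gives (R2), and it gives $|\partial\mathcal G|>|F|$ for every other group containing $F$. Either hypothesis now yields (R1) and (R3) with margin $\Lambda\ge\Lambda(M^*)$. By Theorem 1, $de(M^*)=ds(M^*)-\gamma(M^*)$.

The set of all $Z_\psi$, for real tables, has dimension $de+1$. It therefore suffices to show that a merge preserves this set. Tables on discarded scopes can be absorbed into other tables. Multiplying the tables of $\mathcal G$ and summing out $I$ gives some table on $\partial\mathcal G$. We show that every table $\phi$ on $\partial\mathcal G$ arises in this way, by routing digits along paths as in Cui *et al.* (2016).

We choose a base $t$ and integer capacities $b_v$. In case (a), let $t=k$ and $b_v=\log_k|v|$. In case (b), let $t=2$, with $b_v=\lceil\log_2|v|\rceil$ on $\partial\mathcal G$ and $b_v=\lfloor\log_2|v|\rfloor$ on $I$. Write $b(S)=\sum_{v\in S}b_v$. Join two nodes if they share a scope of $\mathcal G$.

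Let $S$ meet every path from $F$ to $\partial\mathcal G$. Let $X$ be the set of nodes reachable from $F\setminus S$ without meeting $S$. Then $X\subseteq I$. Let $\mathcal G'$ consist of $F$ and all scopes that meet $X$. Its nodes lie in $X\cup S$, and no node of $X$ is in its boundary. So $\partial\mathcal G'\subseteq S$.

In case (a), minimality of $\mathcal G$ gives $b(\partial\mathcal G')\ge b(\partial\mathcal G)$. In case (b), either $\partial\mathcal G'=\partial\mathcal G$ or $|\partial\mathcal G'|\ge\Lambda|\partial\mathcal G|$. The same inequality follows, because $\log_2\Lambda\ge2n$ covers the rounding. Thus $b(S)\ge b(\partial\mathcal G)$.

By Menger's theorem with node capacities, there are $b(\partial\mathcal G)$ paths from $F$ to $\partial\mathcal G$ that use each node $v$ at most $b_v$ times. Exactly $b_v$ of them must end at each $v\in\partial\mathcal G$.

Give each node one base-$t$ digit for every path that contains it. At a boundary node, encode the states injectively as digit strings. At an interior node, represent the digit strings by distinct states, and forbid the remaining states. Require consecutive nodes on a path to agree in that path's digit. All these requirements are indicator factors that fit into tables of $\mathcal G$.

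Each state of $\partial\mathcal G$ now has exactly one permitted extension to $I$. All paths start in $F$, so the boundary state can be decoded from $x_F$. Multiplying $\psi_F$ by the value of $\phi$ at the decoded state realizes $\phi$. $\square$

### 6.2 Bayesian Networks

The *family* of a node in a Bayesian network $\mathcal B$ consists of the node, called its *head*, and its parents. Let $M$ be the Markov network whose scopes are the maximal families, with the same latent nodes. The conditional probability tables of $\mathcal B$ give only special parameter values of $M$, so Theorem 1 does not apply directly.

**Theorem 3** *If $M$ is strongly regular and has no bonds, then $de(\mathcal B)=ds(\mathcal B)$.*

**Proof**: Assume $H\neq\emptyset$. Every latent node lies in at least three scopes and is the head of at most one. Take random sign tables $\psi_F$. Let $\bar\psi_F$ be the average of $\psi_F$ over the states of its head, and put $\varphi_F=\psi_F-\bar\psi_F$.

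Assign each face to a scope that contains it. This writes each $s\in T$ linearly as $\sum_Fs^F$, with $\|s^F\|\le\|s\|$. The derivative of $Z$ at $\varphi$ in the direction $(s^F\psi_F)_F$ is

$$\sum_F\sum_{x_H}s^F\psi_F\prod_{G\ne F}(\psi_G-\bar\psi_G). \tag{8}$$

Expanding gives $J_\psi s$, plus one error term for each $F$ and each nonempty group $\mathcal D\not\ni F$ of averaged tables.

Fix $F$ and $\mathcal D$. In each $G\in\mathcal D$, replace the head by a new copy that occurs nowhere else. Let $d\ge\Lambda$ be the number of joint states of these copies. The error term is $\pm d^{-1}R^\top(s^F\psi_F)$. Here $R$ is the matrix of Lemma 1 for the tables other than $\psi_F$, with $A=F$, $B=O$, $\chi=1$ and $|W|=d|V|$.

Given a split, let $\mathcal G$ consist of $F$ and the scopes on its side. If $\mathcal G=\{F\}$, the cut is $F$, because each latent node of $F$ remains in some other scope. Otherwise the cut contains all of $\partial\mathcal G$ except possibly the heads of $\mathcal D$. In both cases it has at least $\Lambda|F|/d$ states.

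By Lemma 1, the error term has norm at most $|V|^{1/2}\|s\|$ times a coefficient that does not depend on $s$ and has expectation at most $(2(2p)^m/\Lambda)^{1/2}\le\sqrt2\cdot2^{-6n}$. Let $\eta'$ be the sum of these coefficients. There are at most $4^n$ of them, so $\mathbb E(\eta+\eta')<1/4$.

Choose signs with $\eta+\eta'<1/4$. There are no bonds, so (6) holds on all of $T$. The norm of (8) is then at least $(\sqrt{3/4}-1/4)|V|^{1/2}\|s\|$. Hence the derivative of $Z$ at $\varphi$ has rank at least $\dim T$.

The point $\varphi$ lies in the linear space of parameters in which each table has a constant sum over its head. The rank bound therefore holds almost everywhere in that space, and in particular at some positive point. Rescale its tables to conditional distributions, and give the nodes with non-maximal families uniform conditional distributions. We obtain positive parameters $\theta$ of $\mathcal B$ at which the map $J$ is injective on $T$.

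The parameters of $\mathcal B$ are smooth functions of its positive joint distribution. So a nonzero perturbation of $\theta$ changes the logarithm of that distribution, to first order, by a nonzero $s\in T$. The observed distribution changes by a positive multiple of $Js\neq0$. The Jacobian of $\mathcal B$ thus has full column rank. $\square$

## 7. Concluding Remarks

We have extended Zhang and Kočka's decomposition of effective dimension from trees to Markov networks on arbitrary graphs. Under the hypotheses of Theorem 2, a network loses dimension in just two ways. A group of tables may collapse to one table on its boundary, and a change of basis may be absorbed along a bond.

The margin $\Lambda$ is far too large for practical use. Section 3.2 shows that a valid margin must grow at least linearly with the number of nodes, and we do not know whether a polynomial one suffices. Theorem 2 also leaves out cardinalities at which two cuts nearly tie. Finally, Theorem 3 does not cover Bayesian networks that are irregular or have bonds.
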